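\documentclass[11pt,journal]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\nn}{\nonumber}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\tr}{\mathrm{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\title{A Short Converse for LQG Control with Minimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
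\maketitle

\begin{abstract}
We consider linear quadratic Gaussian (LQG) control in which the controller has a noisy measurement of the state and also receives messages from an encoder that sees the state. Sabag, Tian, Kostina and Hassibi showed that the least conditional directed information needed to meet a cost target is the value of a log-determinant semidefinite program, and that a memoryless linear Gaussian encoder attains it. We give a simpler proof for time-varying vector systems over a finite horizon, with the positive definite noise covariances that the program presupposes. Their argument transforms an arbitrary policy, in several stages, into a linear Gaussian one. We leave the policy as it is and show that its own error covariances are feasible for the program. The information bound is one application of Jensen's inequality to a product of Gaussian density ratios. It applies directly to nonlinear encoders with memory, to randomized controllers, and to encoders that know the controller's measurements. The same bound gives the infinite-horizon program for time-invariant systems with a stabilizing Riccati solution, provided that policies keep the average state power finite. This proviso is automatic under detectability and cannot be dropped in general.
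\end{abstract}

\section{Introduction}

A controller whose sensor is too noisy to meet a cost target can be helped by a second observer that sees the state and talks to it over a link. How much information must the link carry? For LQG systems, with information measured by the conditional directed information \cite{Massey,Kramer}, Sabag, Tian, Kostina and Hassibi \cite{STKH} answered this question with a semidefinite program (SDP) of log-determinant type. Their theorem extends that of Tanaka, Mohajerin Esfahani and Mitter \cite{TEM}, where the controller has no sensor of its own.

The hard part is the converse, namely that no policy does better than the program. In \cite{STKH} it is reached through six claims. The controller is derandomized, its measurements are revealed to the encoder, and the encoder's dependence on past states is removed. The policy is then replaced by a Gaussian one with the same second moments, the superfluous linear terms are stripped from the new encoder, and the control is shown not to affect the objective. Only then does the Kalman filter enter.

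In this paper we apply one step of the Kalman filter to the conditional mean of an \emph{arbitrary} policy. At each time this gives two estimates of the state, one formed before the message arrives and one after. We attach to each the Gaussian density with the matching error covariance. These densities are in general not the true posteriors. Nevertheless, the product of their ratios has mean exactly one in a system whose link has been cut. The directed information is the relative entropy from the true system to the cut one, so Jensen's inequality gives the converse (Lemma~\ref{lem:converse}). No second policy is constructed, so there is no need to check that a Gaussian replacement obeys the dynamics and the information pattern. The converse also uses no differential entropies and no telescoping of information terms. The structure of the optimal policy comes out as a consequence.

The reduction to linear Gaussian policies is the usual route to results of this kind. It is used for the sequential rate-distortion function in \cite{TKPM} and for control in \cite{TEM}. Recently, Li, Tanaka and Kim \cite{LTK} gave a second proof of the structural result of \cite{STKH}, for a closely related objective, from a reduction to linear policies in multi-sensor systems. They also treat some singular noise covariances, which we do not. Li and Kim \cite{LK} handle an encoder with noisy observations by comparing the law of the system with its Gaussian version. Kostina and Hassibi obtained lower bounds from the entropy power inequality \cite{KH}, which for vector systems are not tight in general, and solved the scalar problem with side information \cite{KHside}.

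Our tools are known. Directed information is written as a relative entropy, and bounded variationally, by Stavrou and Charalambous \cite{SC}, and the use of Jensen's inequality is the easy half of the Donsker--Varadhan formula \cite{DE}. For a single time step, our bound is the familiar one obtained from a Gaussian backward channel, as in \cite{BA}. Mean-one identities are also used to bound transfer entropy in stochastic thermodynamics \cite{HBS}. The passage from covariances to linear matrix inequalities (LMIs) is due to \cite{TKPM,TEM,STKH}, and the time averaging in the infinite horizon to \cite{Tanaka15,STKH}; both are proved again here. What we have not found in earlier work is the weight \eqref{eq:Z} and the observation that it has mean one for every policy.

Section~\ref{sec:setting} defines the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} has three small examples, and Section~\ref{sec:proofs} contains the proofs.

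\section{The setting and problem definition}\label{sec:setting}

The state and the controller's measurement obey
\begin{align}\label{eq:system}
\vx_{t+1}=A_t\vx_t+B_t\vu_t+\vw_t,\qquad \vy_t=C_t\vx_t+\vv_t,\qquad t\ge1,
\end{align}
where $\vx_1\sim\cN(0,P_{1|0})$, and each of $\vw_t\sim\cN(0,W_t)$ and $\vv_t\sim\cN(0,V_t)$ is independent of everything generated before it. Dimensions may vary with $t$. The program of \cite{STKH} contains $\log\det W_t$, $V_t^{-1}$ and $P_{1|0}^{-1}$, and we assume throughout that
\begin{align}\label{eq:assume}
W_t\succ0,\qquad V_t\succ0,\qquad P_{1|0}\succ0 .
\end{align}
Remark~\ref{rem:singular} covers a singular $P_{1|0}$. We write $\snr^Y_t\triangleq C_t^{\tr}V_t^{-1}C_t$, $\vx^t\triangleq(\vx_1,\dots,\vx_t)$ and $\|x\|_S^2\triangleq x^{\tr}Sx$. Logarithms are natural, and $\inf\emptyset=\infty$.

At time $t$ the variables are generated in the order $\vx_t,\vy_t,\vf_t,\vu_t$, where the message $\vf_t$ takes values in any standard Borel space. A \emph{policy} is a sequence of encoder and controller kernels
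\begin{align}\label{eq:policy}
\PP(\vf_t|\vf^{t-1},\vx^t),\qquad \PP(\vu_t|\vu^{t-1},\vf^t,\vy^t).
\end{align}
In an \emph{informed policy} the encoder kernel may be $\PP(\vf_t|\vf^{t-1},\vx^t,\vy^t)$, so every policy is also an informed policy. The data held by the controller at the end of step $t$ are
\begin{align*}
\vg_t\triangleq(\vy^t,\vf^t,\vu^t).
\end{align*}

Given $Q_t\succeq0$ and $R_t\succ0$, the cost and the conditional directed information are
\begin{align*}
J_T&\triangleq\sum_{t=1}^T\E\big[\|\vx_{t+1}\|_{Q_t}^2+\|\vu_t\|_{R_t}^2\big],&
\cI_T&\triangleq I(\vx^T\to\vf^T\|\vy^T)=\sum_{t=1}^TI(\vx^t;\vf_t|\vf^{t-1},\vy^t).
\end{align*}
For a cost target $\Gamma<\infty$, the problem is
\begin{align}\label{eq:problem}
\inf\ \cI_T\quad\text{s.t.}\quad J_T\le\Gamma,
\end{align}
over the policies \eqref{eq:policy}. Since $R_t\succ0$, a finite cost makes all controls and states square integrable.

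\section{Results}\label{sec:results}

Theorems~\ref{th:structure}--\ref{th:infinite} correspond to Theorems 1--3 of \cite{STKH}, and Theorem~\ref{th:sdp} is the main one. We correct a time index in the second and add a stability requirement to the third; Section~\ref{subsec:corrections} shows why. The new argument is the proof of Lemma~\ref{lem:converse}.

\subsection{Optimal policy structure}

\begin{theorem}[Optimal policy structure]\label{th:structure}
Assume \eqref{eq:assume}. If \eqref{eq:problem} is feasible, it has an optimal policy of the form
\begin{align}\label{eq:linear}
\vf_t=D_t\vx_t+\vm_t,\qquad \vu_t=-K_t\E[\vx_t|\vf^t,\vy^t],
\end{align}
where $\vm_t\sim\cN(0,M_t)$ is independent of $(\vx^t,\vy^t,\vf^{t-1})$ and $K_t$ is the gain in \eqref{eq:gain}. The value of \eqref{eq:problem} does not change if informed policies are allowed.
\end{theorem}

\subsection{A Kalman step for an arbitrary policy}

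Let $\hat\vx_t$ be any function of $\vg_t$, and let $P_t\succeq0$ be any deterministic matrix. Starting from $\bar\vx_1\triangleq0$ and $\Sigma_1\triangleq P_{1|0}$, define the prediction
\begin{align}\label{eq:predict}
\bar\vx_{t+1}\triangleq A_t\hat\vx_t+B_t\vu_t,\qquad \Sigma_{t+1}\triangleq A_tP_tA_t^{\tr}+W_t,
\end{align}
and, with $L_t\triangleq\Sigma_tC_t^{\tr}(C_t\Sigma_tC_t^{\tr}+V_t)^{-1}$, the measurement update
\begin{align}\label{eq:update}
\hat\vx_t^+\triangleq\bar\vx_t+L_t(\vy_t-C_t\bar\vx_t),\qquad
P_t^+\triangleq\Sigma_t-L_tC_t\Sigma_t=(\Sigma_t^{-1}+\snr^Y_t)^{-1}\succ0 .
\end{align}
Note that $\hat\vx_t^+$ is a function of $(\vg_{t-1},\vy_t)$. We use two standard properties of this step. It propagates second moments under any law, and it propagates Gaussian posteriors.

\begin{lemma}[Kalman step]\label{lem:kalman}
Consider any law under which $(\vx_t,\vy_t)$ is generated from the past by \eqref{eq:system}.
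\begin{enumerate}
\item[(a)] If $t=1$, or if $\vx_{t-1}-\hat\vx_{t-1}$ has second-moment matrix $P_{t-1}$, then $\vx_t-\hat\vx_t^+$ has second-moment matrix $P_t^+$.
\item[(b)] If $t=1$, or if $\vx_{t-1}$ given $\vg_{t-1}$ is $\cN(\hat\vx_{t-1},P_{t-1})$, then $\vx_t$ given $(\vg_{t-1},\vy_t)$ is $\cN(\hat\vx_t^+,P_t^+)$.
\end{enumerate}
\end{lemma}

Whenever a policy of finite cost is given, we take
\begin{align}\label{eq:mmse}
\hat\vx_t\triangleq\E[\vx_t|\vg_t],\qquad P_t\triangleq\E[(\vx_t-\hat\vx_t)(\vx_t-\hat\vx_t)^{\tr}].
\end{align}
For the policies \eqref{eq:linear}, the matrices $P_t,\Sigma_t,P_t^+$ are the $P_{t|t},P_{t|t-1},P^+_{t|t-1}$ of \cite{STKH}. For other policies, $\hat\vx_t^+$ need not be a conditional mean.

\begin{lemma}[Converse]\label{lem:converse}
Assume \eqref{eq:assume}. Every informed policy with $J_T<\infty$ and $\cI_T<\infty$ satisfies $0\prec P_t\preceq P_t^+$ for $t\le T$, and
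\begin{align}\label{eq:converse}
\cI_T\ge\frac12\sum_{t=1}^T\log\frac{\det P_t^+}{\det P_t}.
\end{align}
\end{lemma}

\subsection{SDP formulation}

\begin{theorem}[SDP formulation]\label{th:sdp}
Assume \eqref{eq:assume}. The value of \eqref{eq:problem} equals that of the convex program
\begin{subequations}\label{eq:sdp}
\begin{align}
\inf_{\{P_t,\Pi_t\}_{t=1}^T}\quad&\Lambda-\frac12\sum_{t=1}^{T-1}\log\det(I+\Sigma_{t+1}\snr^Y_{t+1})-\frac12\sum_{t=1}^T\log\det\Pi_t\label{eq:sdp_obj}\\
\text{s.t.}\quad&\Tr(\Phi_1P_{1|0})+\sum_{t=1}^T\big(\Tr(\Theta_tP_t)+\Tr(S_tW_t)\big)\le\Gamma,\label{eq:sdp_cost}\\
&\begin{bmatrix}P_t-\Pi_t&P_tA_t^{\tr}\\A_tP_t&A_tP_tA_t^{\tr}+W_t\end{bmatrix}\succeq0\quad(t<T),\qquad \Pi_T=P_T,\qquad\Pi_t\succ0\quad(t\le T),\label{eq:sdp_pi}\\
&\begin{bmatrix}\Sigma_t-P_t&\Sigma_tC_t^{\tr}\\C_t\Sigma_t&C_t\Sigma_tC_t^{\tr}+V_t\end{bmatrix}\succeq0\quad(t\le T).\label{eq:sdp_omega}
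\end{align}
\end{subequations}
Here $\Sigma_1=P_{1|0}$, $\Sigma_{t+1}=A_tP_tA_t^{\tr}+W_t$, the matrices $S_t,\Theta_t,\Phi_t$ are given in \eqref{eq:gain}, and
\begin{align*}
\Lambda\triangleq-\frac12\log\det(P_{1|0}^{-1}+\snr_1^Y)+\frac12\sum_{t=1}^{T-1}\log\det W_t .
\end{align*}
\end{theorem}

\begin{remark}\label{rem:singular}
The statement in \cite{STKH} allows $P_{1|0}\succeq0$. If $P_{1|0}$ is singular, then $\Lambda$ is undefined and the first step must be read on the range of $P_{1|0}$. Write $P_{1|0}=UU^{\tr}$ with $U$ of full column rank, so that $\vx_1=U\boldsymbol{\xi}$ with $\boldsymbol{\xi}\sim\cN(0,I)$. Each of $\vx_1$ and $\boldsymbol{\xi}$ is a linear function of the other. Taking $\boldsymbol{\xi}$ as the first state therefore changes neither $J_T$, nor $\cI_T$, nor the form \eqref{eq:linear}. Theorems~\ref{th:structure} and~\ref{th:sdp} then apply with $(A_1U,C_1U,I)$ in place of $(A_1,C_1,P_{1|0})$, an empty determinant being $1$.
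\end{remark}

\subsection{System design}

The optimal system is that of \cite{STKH}. The controller gains come from the backward recursion that starts at $S_T=Q_T$:
\begin{align}\label{eq:gain}
\Psi_t&=B_t^{\tr}S_tB_t+R_t,&K_t&=\Psi_t^{-1}B_t^{\tr}S_tA_t,&\Theta_t&=K_t^{\tr}\Psi_tK_t,\nn\\
\Phi_t&=A_t^{\tr}S_tA_t-\Theta_t,&S_{t-1}&=Q_{t-1}+\Phi_t .
\end{align}
Given a minimizer $\{P_t\}$ of \eqref{eq:sdp}, the encoder uses any $D_t$ and $M_t\succ0$ with
\begin{align}\label{eq:design}
D_t^{\tr}M_t^{-1}D_t=P_t^{-1}-(P_t^+)^{-1}.
\end{align}
The conditional mean in \eqref{eq:linear} is computed by the Kalman filter for the two measurements $\vy_t$ and $\vf_t$.

\subsection{The infinite-horizon setting}

Now let the system and cost matrices be constant. Suppose that the Riccati equation
\begin{align}\label{eq:are}
S=Q+A^{\tr}SA-A^{\tr}SB(B^{\tr}SB+R)^{-1}B^{\tr}SA
\end{align}
has a stabilizing solution $\bar S\succeq0$. That is, with $\Psi,K,\Theta,\Phi$ formed from $\bar S$ as in \eqref{eq:gain}, the spectral radius of $A-BK$ is less than one. Such a solution exists under the hypotheses of \cite[Th.~3]{STKH}, namely when $(A,B)$ is stabilizable and $(A,Q^{1/2})$ has no unobservable mode on the unit circle \cite[App.~E]{KSH}. Call a policy \emph{stable} if $\sum_{t\le T}\E\|\vx_t\|^2=O(T)$, and consider
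\begin{align}\label{eq:problem_inf}
\inf\ \limsup_{T\to\infty}\frac{\cI_T}{T}\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac{J_T}{T}\le\Gamma .
\end{align}

\begin{theorem}[Infinite horizon]\label{th:infinite}
Assume \eqref{eq:assume}, and let $\bar S\succeq0$ be a stabilizing solution of \eqref{eq:are}. The value of \eqref{eq:problem_inf} over stable policies, informed or not, equals
\begin{align}\label{eq:sdp_inf}
\inf_{P,\ \Pi\succ0}\quad&\frac12\log\det W-\frac12\log\det(I+\Sigma\,\snr^Y)-\frac12\log\det\Pi\nn\\
\text{s.t.}\quad&\Tr(\Theta P)+\Tr(\bar SW)\le\Gamma,\quad
\begin{bmatrix}P-\Pi&PA^{\tr}\\AP&\Sigma\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\Sigma-P&\Sigma C^{\tr}\\C\Sigma&C\Sigma C^{\tr}+V\end{bmatrix}\succeq0,
\end{align}
where $\Sigma=APA^{\tr}+W$. If \eqref{eq:sdp_inf} is feasible, it has a minimizer $P$, and \eqref{eq:linear} is optimal with the constant gain $K$ and any constant $D$ and $M\succ0$ such that
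\begin{align}\label{eq:design_inf}
D^{\tr}M^{-1}D=P^{-1}-\Sigma^{-1}-\snr^Y .
\end{align}
If $(A,Q^{1/2})$ is detectable, every policy that meets the constraint in \eqref{eq:problem_inf} is stable.
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{The converse does not hold term by term}

Take a scalar system with $T=2$, $A_t=W_t=V_t=P_{1|0}=1$, $C_1=0$ and $C_2=1$. Let $\vu_t=0$, let $\vf_1=\operatorname{sign}\vx_1$, and let $\vf_2$ be constant. The two terms of $\cI_2$ are $\log2\approx0.693$ and $0$. The first term on the right of \eqref{eq:converse} is $-\frac12\log(1-2/\pi)\approx0.506$.

The second term on the right is strictly positive. Indeed, with $\mathbf s=\vx_2-\bar\vx_2$,
\begin{align*}
\E\big[(\vx_2-\hat\vx_2^+)\,\vf_1\,(\vy_2-\bar\vx_2)^2\big]=(1-L_2)\,\E[\vf_1\mathbf s^3]\ne0,
\end{align*}
because the half-normal law is skewed. Hence $\hat\vx_2^+$ is not the conditional mean, and $P_2<P_2^+$. A non-Gaussian policy can thus beat the Kalman step at a time when it sends nothing. Lemma~\ref{lem:converse} says that it has paid for this earlier.

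\subsection{The two changes in the statements}\label{subsec:corrections}

In the arXiv version of \cite[Th.~2]{STKH}, the objective has $\snr^Y_t$ where \eqref{eq:sdp_obj} has $\snr^Y_{t+1}$. This is a misprint; the covariance recursion of that paper gives $t+1$, as does \cite[Th.~4]{LTK}. For a check, take scalars with $T=2$, $A_t=Q_t=0$, $W_t=V_t=P_{1|0}=\Gamma=1$, $C_1=1$ and $C_2=0$. The point $P_1=\Pi_1=\frac12$, $P_2=\Pi_2=1$ is feasible. It gives $0$ in \eqref{eq:sdp_obj}, and the impossible value $-\frac12\log2$ with the other index.

The stability requirement is absent from \cite[Th.~3]{STKH}. Take $A=2$, $B=R=W=V=\Gamma=1$ and $Q=C=0$, which satisfy the hypotheses stated there. Then $\bar S=3$, so \eqref{eq:sdp_inf} is infeasible. Yet the unstable policy that sends nothing and applies $\vu_t=0$ has zero cost and zero information.

\section{Proofs}\label{sec:proofs}

We begin with the two lemmas. Theorems~\ref{th:structure} and~\ref{th:sdp} then need only a completion of squares and matrix algebra.

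\subsection{Proofs of Lemmas \ref{lem:kalman} and \ref{lem:converse}}

\begin{proof}[Proof of Lemma \ref{lem:kalman}]
The vector $\vx_t-\bar\vx_t$ equals $\vx_1$ if $t=1$, and $A_{t-1}(\vx_{t-1}-\hat\vx_{t-1})+\vw_{t-1}$ otherwise. In case (a) its second-moment matrix is $\Sigma_t$. That of $\vx_t-\hat\vx_t^+=(I-L_tC_t)(\vx_t-\bar\vx_t)-L_t\vv_t$ is therefore
\begin{align*}
(I-L_tC_t)\Sigma_t(I-L_tC_t)^{\tr}+L_tV_tL_t^{\tr}=P_t^+ .
\end{align*}
In case (b), $\vx_t$ given $\vg_{t-1}$ is $\cN(\bar\vx_t,\Sigma_t)$, and \eqref{eq:update} is the formula for conditioning this Gaussian law on $\vy_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:converse}]
Let $\PP$ be the law of $(\vx^T,\vg_T)$, and fix everywhere-defined versions of $\hat\vx_t$ and of the conditional laws $\PP(\vf_t|\vf^{t-1},\vy^t)$. By Lemma~\ref{lem:kalman}(a), $P_t^+$ is the error matrix of an estimate based on $\vg_t$. The conditional mean is the best such estimate, so $P_t\preceq P_t^+$.

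\underline{Step 1: Cut the link.} Let $\QQ$ be the law obtained by replacing each encoder kernel with $\PP(\vf_t|\vf^{t-1},\vy^t)$, keeping the system and the controller. Then
\begin{align}\label{eq:blind}
\text{under $\QQ$, the pair $(\vf_t,\vu_t)$ is drawn from a kernel that depends only on $(\vg_{t-1},\vy_t)$.}
\end{align}
By the chain rule, the relative entropy between two laws built from kernels is the sum of the expected relative entropies between corresponding kernels \cite{DE}. Only the encoder kernels differ, so
\begin{align}\label{eq:kl}
\KL(\PP\|\QQ)=\sum_{t=1}^T\E_{\PP}\KL\big(\PP(\vf_t|\vf^{t-1},\vx^t,\vy^t)\,\big\|\,\PP(\vf_t|\vf^{t-1},\vy^t)\big)=\cI_T .
\end{align}
In particular $\PP\ll\QQ$. Under $\QQ$, the law of $\vx_t$ given $(\vx^{t-1},\vg_t)$ is a nondegenerate Gaussian, by \eqref{eq:assume} and \eqref{eq:blind}. For $a\ne0$ the event $a^{\tr}(\vx_t-\hat\vx_t)=0$ is therefore $\QQ$-null, hence $\PP$-null. Thus $P_t\succ0$.

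\underline{Step 2: A weight of mean one.} Let $q_t$ and $q_t^+$ be the densities of $\cN(\hat\vx_t,P_t)$ and $\cN(\hat\vx_t^+,P_t^+)$. Both are determined by $\vg_t$. Put $Z_0=1$ and
\begin{align}\label{eq:Z}
Z_t\triangleq\prod_{s=1}^t\frac{q_s(\vx_s)}{q_s^+(\vx_s)},\qquad d\QQ_t\triangleq Z_t\,d\QQ .
\end{align}
We show by induction that $\QQ_t$ is a probability law under which $\vx_t$ given $\vg_t$ has density $q_t$.

The weight $Z_{t-1}$ involves only variables from before time $t$, so $\QQ_{t-1}$ generates the variables of time $t$ with the same kernels as $\QQ$. By the induction hypothesis (void for $t=1$) and Lemma~\ref{lem:kalman}(b), under $\QQ_{t-1}$ the state $\vx_t$ has density $q_t^+$ given $(\vg_{t-1},\vy_t)$. By \eqref{eq:blind}, it has the same density given $\vg_t$. Multiplying by $q_t/q_t^+$ exchanges this density for $q_t$: for every measurable $\varphi\ge0$,
\begin{align*}
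\int\varphi(\vx_t,\vg_t)\,d\QQ_t=\E_{\QQ_{t-1}}\Big[\varphi(\vx_t,\vg_t)\frac{q_t(\vx_t)}{q_t^+(\vx_t)}\Big]=\E_{\QQ_{t-1}}\int\varphi(x,\vg_t)\,q_t(x)\,dx .
\end{align*}
This completes the induction. In particular, $\E_{\QQ}Z_T=1$.

\underline{Step 3: Jensen's inequality.} Under $\PP$, the errors $\vx_t-\hat\vx_t$ and $\vx_t-\hat\vx_t^+$ have second-moment matrices $P_t$ and $P_t^+$. The exponents of $q_t(\vx_t)$ and $q_t^+(\vx_t)$ thus both have mean $-\frac12\dim\vx_t$, and only the normalizing constants contribute to $\E_{\PP}\log Z_T$. With \eqref{eq:kl},
\begin{equation*}
\frac12\sum_{t=1}^T\log\frac{\det P_t^+}{\det P_t}-\cI_T
=\E_{\PP}\log\frac{Z_T}{d\PP/d\QQ}
\le\log\E_{\PP}\frac{Z_T}{d\PP/d\QQ}
\le\log\E_{\QQ}Z_T=0.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{th:structure} (Optimal policy structure)}\label{subsec:proof_structure}

We show that \eqref{eq:problem}, with or without informed policies, has the same value as
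\begin{align}\label{eq:cov}
\inf_{\{P_t\}}\ \frac12\sum_{t=1}^T\log\frac{\det P_t^+}{\det P_t}\quad\text{s.t.}\quad0\prec P_t\preceq P_t^+\ \ (t\le T)\ \text{ and \eqref{eq:sdp_cost}}.
\end{align}

\underline{Lower bound.} Completing the square gives $\|A_tx+B_tu\|_{S_t}^2+\|u\|_{R_t}^2=\|x\|_{\Phi_t}^2+\|u+K_tx\|_{\Psi_t}^2$, which also shows recursively that $\Phi_t,S_t\succeq0$. Under an informed policy of finite cost, $\vx_t-\hat\vx_t$ is orthogonal to $\vu_t+K_t\hat\vx_t$, a function of $\vg_t$. Hence
\begin{align}\label{eq:square}
\E\|\vx_{t+1}\|_{S_t}^2+\E\|\vu_t\|_{R_t}^2=\E\|\vx_t\|_{\Phi_t}^2+\Tr(S_tW_t)+\Tr(\Theta_tP_t)+\E\|\vu_t+K_t\hat\vx_t\|_{\Psi_t}^2 .
\end{align}
Summing over $t$, with $S_t=Q_t+\Phi_{t+1}$ for $t<T$ and $S_T=Q_T$, gives
\begin{align}\label{eq:cost}
J_T=\Tr(\Phi_1P_{1|0})+\sum_{t=1}^T\big(\Tr(\Theta_tP_t)+\Tr(S_tW_t)\big)+\sum_{t=1}^T\E\|\vu_t+K_t\hat\vx_t\|_{\Psi_t}^2 .
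\end{align}
So $J_T\le\Gamma$ implies \eqref{eq:sdp_cost}. If also $\cI_T<\infty$, then by Lemma~\ref{lem:converse} the policy's error covariances are feasible for \eqref{eq:cov}, with objective at most $\cI_T$.

\underline{Achievability.} Run \eqref{eq:linear} with any matrices $D_t$, $M_t\succ0$ and $K_t$. The controls $\vu^t$ are functions of $(\vf^t,\vy^t)$, so $\vu_t=-K_t\hat\vx_t$. Apply Lemma~\ref{lem:kalman}(b) and Gaussian conditioning on $\vf_t$ in turn. By induction, $\vx_t$ is $\cN(\hat\vx_t^+,P_t^+)$ given $(\vf^{t-1},\vy^t)$ and $\cN(\hat\vx_t,P_t)$ given $(\vf^t,\vy^t)$, with
\begin{align}\label{eq:achieve}
P_t^{-1}=(P_t^+)^{-1}+D_t^{\tr}M_t^{-1}D_t,\qquad
I(\vx^t;\vf_t|\vf^{t-1},\vy^t)=I(\vx_t;\vf_t|\vf^{t-1},\vy^t)=\frac12\log\frac{\det P_t^+}{\det P_t}.
\end{align}
At a feasible point of \eqref{eq:cov}, the right side of \eqref{eq:design} is positive semidefinite, so we may take $D_t$ to be its square root and $M_t=I$. By \eqref{eq:achieve}, the resulting policy has the prescribed covariances, and $\cI_T$ equals the objective. With the gains \eqref{eq:gain}, $J_T\le\Gamma$ by \eqref{eq:cost}. This encoder does not use $\vy^t$, so the three values coincide.

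\underline{Attainment.} Allowing $P_t\succeq0$ in \eqref{eq:cov} gives a closed feasible set. It is bounded, because $P_1\preceq P_{1|0}$ and $P_{t+1}\preceq A_tP_tA_t^{\tr}+W_t$. On this set the objective is continuous with values in $[0,\infty]$, and it is infinite exactly at the added points. A finite infimum is therefore attained. If \eqref{eq:problem} is feasible but its value is infinite, take $D_t=I$ and $M_t=0$. This policy has the least possible cost by \eqref{eq:cost}, so it is feasible and trivially optimal.\hfill$\square$

\subsection{Proof of Theorem \ref{th:sdp}}

It remains to rewrite \eqref{eq:cov} as \eqref{eq:sdp}. For $X,N\succ0$, a Schur complement and the matrix inversion lemma give
\begin{align}\label{eq:schur}
\begin{bmatrix}X-Y&XH^{\tr}\\HX&HXH^{\tr}+N\end{bmatrix}\succeq0\iff Y\preceq(X^{-1}+H^{\tr}N^{-1}H)^{-1}.
\end{align}
The constraints \eqref{eq:sdp_pi} force $P_t\succeq\Pi_t\succ0$. By \eqref{eq:schur}, the constraint \eqref{eq:sdp_omega} then says that $P_t\preceq P_t^+$, and the LMI in \eqref{eq:sdp_pi} says that $\Pi_t\preceq\Pi_t^*\triangleq(P_t^{-1}+A_t^{\tr}W_t^{-1}A_t)^{-1}$. For fixed $\{P_t\}$ the best choice is $\Pi_t=\Pi_t^*$ for $t<T$.

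Sylvester's determinant identity gives $\det\Sigma_{t+1}=\det W_t\det P_t/\det\Pi_t^*$. Together with \eqref{eq:update}, this yields
\begin{align}\label{eq:det}
\frac{\det P_{t+1}^+}{\det P_t}=\frac{\det W_t}{\det(I+\Sigma_{t+1}\snr^Y_{t+1})\,\det\Pi_t^*}.
\end{align}
Multiply \eqref{eq:det} over $t<T$, and multiply the result by $\det P_1^+/\det P_T$. Taking logarithms shows that, at the best $\Pi_t$, the objective \eqref{eq:sdp_obj} equals that of \eqref{eq:cov}. Finally, the constraints are LMIs, and the objective is convex because $\log\det$ is concave and $\det(I+\Sigma_t\snr^Y_t)=\det(C_t\Sigma_tC_t^{\tr}+V_t)/\det V_t$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:infinite}}

For $X\succeq0$, let
\begin{align*}
\phi(X)\triangleq\big((AXA^{\tr}+W)^{-1}+\snr^Y\big)^{-1},\qquad F(X)\triangleq\frac12\log\frac{\det\phi(X)}{\det X}\in(-\infty,\infty].
\end{align*}
Both maps are continuous, and $P_{t+1}^+=\phi(P_t)$. By \eqref{eq:schur} and \eqref{eq:det}, the value of \eqref{eq:sdp_inf} is the infimum of $F$ over the closed set
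\begin{align*}
\mathcal D\triangleq\{P:\ 0\preceq P\preceq\phi(P),\ \Tr(\Theta P)+\Tr(\bar SW)\le\Gamma\}.
\end{align*}
The same two formulas give two convexity facts. On $X\succ0$, the function $F$ is a partial minimum over $\Pi$ of a jointly convex function on a convex set, so it is convex. The relation $Y\preceq\phi(X)$ is an LMI in $(X,Y)$, so it is preserved by averaging. Also, summing \eqref{eq:square} with $S_t=\bar S=Q+\Phi$ gives, for $\bar P_T\triangleq\frac1T\sum_{t\le T}P_t$,
\begin{align}\label{eq:cost_inf}
J_T=T\big(\Tr(\Theta\bar P_T)+\Tr(\bar SW)\big)+\E\|\vx_1\|_\Phi^2-\E\|\vx_{T+1}\|_\Phi^2+\sum_{t=1}^T\E\|\vu_t+K\hat\vx_t\|_\Psi^2 .
\end{align}

\underline{Lower bound.} Take a stable informed policy that meets the cost constraint and has $\rho\triangleq\limsup\cI_T/T<\infty$. Since $\Tr P_t\le\E\|\vx_t\|^2$, the averages $\bar P_T$ are bounded and $\phi(P_T)\preceq AP_TA^{\tr}+W=O(T)$. Lemma~\ref{lem:converse} and the two convexity facts give
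\begin{align*}
\cI_T&\ge\sum_{t=1}^TF(P_t)+\frac12\log\frac{\det P_1^+}{\det\phi(P_T)}\ge TF(\bar P_T)-O(\log T),\\
\bar P_T-\frac{P_1}{T}&\preceq\frac1T\sum_{t=1}^TP_{t+1}\preceq\phi(\bar P_T).
\end{align*}
By stability, $\E\|\vx_{T+1}\|^2$ is bounded along some sequence of horizons $T\to\infty$. Along a subsequence, $\bar P_T$ converges to some $P$. Passing to the limit in these two inequalities and in \eqref{eq:cost_inf} yields $P\in\mathcal D$ and $F(P)\le\rho$.

\underline{Attainment.} It suffices to show that $\mathcal D$ is bounded. On $\mathcal D$ the matrix $KPK^{\tr}$ is bounded, because $\Tr(\Psi KPK^{\tr})\le\Gamma$ and $\Psi\succ0$. Choose $\epsilon>0$ so that $\tilde A\triangleq\sqrt{1+\epsilon}\,(A-BK)$ has spectral radius less than one. Then, for some constant $c$ and all $P\in\mathcal D$,
\begin{align*}
P\preceq APA^{\tr}+W\preceq\tilde AP\tilde A^{\tr}+(1+\epsilon^{-1})BKPK^{\tr}B^{\tr}+W\preceq\tilde AP\tilde A^{\tr}+cI .
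\end{align*}
Iterating gives $P\preceq c\sum_{k\ge0}\tilde A^k(\tilde A^{\tr})^k$.

\underline{Achievability.} Let $P\succ0$ lie in $\mathcal D$, put $\Sigma=APA^{\tr}+W$, and run the policy given by \eqref{eq:design_inf}. By \eqref{eq:achieve}, $P_{t+1}=\psi(P_t)$, where
\begin{align*}
\psi(X)\triangleq\big((AXA^{\tr}+W)^{-1}+N\big)^{-1},\qquad N\triangleq P^{-1}-\Sigma^{-1}\succeq0 .
\end{align*}
Riccati maps of this kind are known to be contractions \cite{Bougerol}; here is a direct check. As $W\succ0$, there is $\theta\in(0,1)$ with $APA^{\tr}\preceq\theta\Sigma$. If $X\preceq(1+s)P$ with $s\ge0$, then $AXA^{\tr}+W\preceq(1+\theta s)\Sigma$, and so $\psi(X)\preceq(1+\theta s)P$. Likewise, $X\succeq(1-s)P$ with $0\le s\le1$ implies $\psi(X)\succeq(1-\theta s)P$. Hence $P_t\to P$, and $\cI_T/T\to F(P)$ by \eqref{eq:achieve}.

The closed loop $\vx_{t+1}=(A-BK)\vx_t+BK(\vx_t-\hat\vx_t)+\vw_t$ is a stable recursion whose input is bounded in mean square. So $\E\|\vx_t\|^2$ is bounded, and \eqref{eq:cost_inf} gives $J_T/T\to\Tr(\Theta P)+\Tr(\bar SW)\le\Gamma$.

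\underline{Detectability.} Choose $G$ so that $A-GQ^{1/2}$ has spectral radius less than one, and write
\begin{align*}
\vx_{t+1}=(A-GQ^{1/2})\vx_t+\big(GQ^{1/2}\vx_t+B\vu_t+\vw_t\big).
\end{align*}
If $J_T=O(T)$, the input in parentheses has expected energy $O(T)$ up to time $T$. A stable recursion has finite $\ell^2$ gain, so the same holds for the state.\hfill$\square$

\section{Conclusions}

For nondegenerate Gaussian noise, the converse behind the SDP of \cite{STKH} does not require a reduction to linear Gaussian policies. It follows from using the Kalman step twice. Under the true law the step propagates second moments, which evaluates $\E_{\PP}\log Z_T$. Under the reweighted law with the link cut it propagates Gaussian posteriors, which gives $\E_{\QQ}Z_T=1$. The resulting inequality gives the finite-horizon program and the optimal policy structure, shows that the encoder gains nothing from the controller's measurements, and yields the infinite-horizon program for stable policies.

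\end{document}
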